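# On the Dimension Dependence of the Powerball Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Powerball method raises the magnitude of each gradient entry to a power $\gamma\in[0,1)$ and keeps its sign. For strongly convex functions on $\mathbb R^n$ with condition number $\kappa$, its original analysis gives the linear rate $1-1/(\kappa n)$. The theory of steepest descent replaces $n$ by $n^{(1-\gamma)/(1+\gamma)}$. We show that this exponent is not optimal for any $\gamma$ or $\kappa$. With explicit step sizes and no other change to the method, it drops to $(1-\gamma)/(1+\gamma+\beta(1-\gamma))$, where $\beta=1/(10+5\ln\kappa)$, and to $(1-\gamma)/2$ when $\kappa\le4$. We also obtain a discrete counterpart of finite-time convergence. For the one-bit method ($\gamma=0$) we prove matching lower bounds. The best exponent over all step sizes is $1/2$ when $1<\kappa\le4$, and the best exponent over decaying schedules is $1-\Theta(1/\ln\kappa)$ for large $\kappa$.

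*Keywords:* Powerball method, Sign gradient descent, Lyapunov function, Convergence analysis, Lower bounds

## 1. Introduction

We study the minimization of a function $f:\mathbb R^n\to\mathbb R$ by the gradient Powerball method of Yuan, Li, Liu and Tomlin (2016). From a point $x(0)$, it computes

$$x(k+1)=x(k)-\alpha_k\,\sigma(\nabla f(x(k))),\qquad k=0,1,\dots,\tag{1.1}$$

where $\sigma(z)=\operatorname{sign}(z)|z|^\gamma$ acts on each entry, $\gamma\in[0,1)$, and $\sigma(0)=0$. The case $\gamma=0$ is one-bit, or sign, gradient descent.

Suppose that $f$ is $m$-strongly convex with $L$-Lipschitz gradient, and let $\kappa=L/m$. The proof of Theorem 1 of Yuan et al. (2016) contracts the optimality gap by the factor $1-1/(\kappa n)$ per step; see their eq. (C.4). A better factor follows because (1.1) is steepest descent in the $\ell_{1+1/\gamma}$ norm. The smoothness constant in this norm is at most $Ln^{(1-\gamma)/(1+\gamma)}$, so the standard analysis (Boyd and Vandenberghe, 2004; Balles et al., 2020) gives

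$$1-\frac{1}{\kappa\,n^{(1-\gamma)/(1+\gamma)}}.\tag{1.2}$$

To our knowledge, this is the best available order for (1.1) on this class. In particular, the linear rates for $\gamma=0$ (Karimi et al., 2016; Li et al., 2021; Leplat et al., 2025) use smoothness constants that equal $nL$ in the worst case. All these analyses require $f$ to decrease at every step. We obtain a smaller power of $n$ by decreasing a different Lyapunov function.

Section 2 motivates and constructs that function. Section 3 states the convergence rates. Section 4 gives lower bounds for the one-bit variant, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2. Intuition from the Continuous Flow

Take $\gamma=0$ and $f(x)=\frac12\|x\|^2$, where $\|\cdot\|$ is the Euclidean norm. The flow $\dot x=-\sigma(\nabla f(x))$ brings each coordinate to zero at unit speed. Under Euler discretization with step $\alpha$, the coordinates that have arrived oscillate with amplitude up to $\alpha$.

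Suppose that one coordinate is still of order one. A step gains about $\alpha$ in $f$ on that coordinate and can lose about $n\alpha^2$ on the others. Guaranteed descent therefore requires $\alpha\lesssim1/n$. Measured by $\sum_i|x_i|^3$, the loss is only about $n\alpha^3$, which permits $\alpha\approx1/\sqrt n$. The identity

$$\frac16\sum_i|x_i|^3=\int_0^\infty\min_{\|y-x\|_\infty\le h}f(y)\,dh$$

suggests how to extend this observation to functions that couple the coordinates.

**Definition 1.** *$\mathcal F_{m,L}$ is the class of functions on $\mathbb R^n$ that are $m$-strongly convex and have $L$-Lipschitz gradient in the Euclidean norm. We write $x^\star$ for the minimizer and $f^\star=f(x^\star)$, and set*

$$\beta=\frac1{10+5\ln\kappa},\qquad q=1+\gamma+\beta(1-\gamma),\qquad p=2+\beta(1-\gamma).$$

Translate so that $x^\star=0$ and $f^\star=0$, and let $f^c$ be the convex conjugate of $f$. For $h>0$, put $r_h=(mh)^{1/(1-\gamma)}$ and $\psi_h(t)=h|t|\max\{|t|,r_h\}^\gamma$. Define

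$$W_h(x)=\max_{w\in\mathbb R^n}\Big\{\langle w,x\rangle-f^c(w)-\sum_i\psi_h(w_i)\Big\},\qquad V(x)=\int_0^\infty W_h(x)\,d\big((mh)^\beta\big).\tag{2.1}$$

For $\gamma=0$, $W_h(x)$ is the minimum of $f$ over the cube of radius $h$ around $x$.

**Proposition 1.** *Let $f\in\mathcal F_{m,L}$. Then $V$ is finite and nonnegative, and $U=(2mV)^{1/p}$ satisfies*

$$U(x)^2\le 2m\,(f(x)-f^\star)\le3n^{\beta/2}\,U(x)^2.$$

**Proposition 2.** *Let $f\in\mathcal F_{m,L}$ and $g=\nabla f(x)$. For every $\alpha>0$,*

$$V(x-\alpha\sigma(g))\le V(x)-\frac\alpha2\|g\|_q^q+\frac92\,\kappa\,\alpha\,(m\alpha)^{1+\beta}\|\sigma(g)\|^2.$$

Both are proved in Appendix A. Up to constants, the usual descent inequality for $f$ is the case $\beta=0$ of Proposition 2.

Generalized Moreau envelopes such as $W_h$ have been used as Lyapunov functions by Chen et al. (2020). Integration over scales is borrowed from real interpolation (Bergh and Löfström, 1976), and the resulting gain in the exponent resembles the estimate of Meyers (1963) for elliptic equations.

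## 3. Convergence Analysis

Write $g_k=\nabla f(x(k))$. The method stops if $g_k=0$. Let

$$\lambda=\frac1{36\,\kappa\,n^{(1-\gamma)/q}},\qquad \nu(\alpha)=n^{1/q}(18L\alpha)^{1/(1-\gamma)}.$$

Our main result is proved in Appendix B.

**Theorem 1.** *Let $\gamma\in[0,1)$ and $f\in\mathcal F_{m,L}$. The iterates (1.1) satisfy the following bounds.*

*(a) (Adaptive steps.) If $\displaystyle\alpha_k=\frac1m\Big(\frac{\|g_k\|_q^q}{18\kappa\|\sigma(g_k)\|^2}\Big)^{1/(1+\beta)}$, then*

$$f(x(k))-f^\star\le3n^{\beta/2}\exp\Big(-\frac{k}{40\,\kappa\,n^{(1-\gamma)/q}}\Big)\,(f(x(0))-f^\star).$$

*(b) (Geometric schedule.) If $\alpha_k=\alpha_0(1-\lambda/10)^{(1-\gamma)k}$ and $\nu(\alpha_0)\ge\|g_0\|$, then*

$$f(x(k))-f^\star\le\frac{6n^{\beta/2}}m\,\nu(\alpha_0)^2\,(1-\lambda/10)^{2k}.$$

*(c) (Constant steps.) If $\alpha_k=\alpha>0$, then*

$$f(x(k))-f^\star\le\frac{6n^{\beta/2}}m\,\nu(\alpha)^2\qquad\text{whenever}\qquad k\alpha\ge\frac{5\|g_0\|^{1-\gamma}}{m(1-\gamma)}.$$

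**Remark 1.** By (a), relative accuracy $\varepsilon$ takes $O(\kappa\,n^{(1-\gamma)/q}\ln(n/\varepsilon))$ iterations, with an absolute constant. Since $q>1+\gamma$, this improves on (1.2) by a power of $n$ for every $\gamma$ and $\kappa$, while keeping the factor $\kappa$. For $\gamma=0$, the number of iterations is sublinear in the dimension.

**Remark 2.** Remark 3 of Yuan et al. (2016) asks, among other things, for a rate that depends explicitly on $\gamma$ and reflects the finite-time convergence of the flow. Part (c) gives such a bound. The iterates settle after a total time $k\alpha$ that is independent of $n$, $L$ and $\alpha$, and the residual vanishes as $\alpha\to0$. Earlier results on Euler discretizations of finite-time flows (Garg and Baranwal, 2019; Zhang et al., 2020) also give convergence to a neighborhood. Here its radius is explicit in $n$ and valid for every $\alpha$. Geometric schedules as in (b) are classical for subgradient methods (Goffin, 1977).

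For well-conditioned functions, the exponent suggested by Section 2 is attained. The proof is in Appendix C.

**Theorem 2.** *Let $\gamma\in[0,1)$, $f\in\mathcal F_{m,L}$ and $\kappa\le4$. If $\alpha_k=\dfrac{(\|g_k\|/\sqrt n)^{1-\gamma}}{50(L+m)}$, then*

$$\|x(k)-x^\star\|_{3-\gamma}^{3-\gamma}\le\Big(1-\frac1{1250\,n^{(1-\gamma)/2}}\Big)^k\|x(0)-x^\star\|_{3-\gamma}^{3-\gamma}.$$

## 4. Lower Bounds for the One-bit Variant

In this section $\gamma=0$.

### 4.1. Arbitrary step sizes

The first lower bound allows the steps to be chosen with full knowledge of $f$. It is proved in Appendix D.

**Theorem 3.** *Let $\kappa>1$, $\delta=\frac{\kappa-1}{3(\kappa+1)}$ and $n\ge16/\delta^2$. There are $f_1,f_2\in\mathcal F_{m,L}$ with minimizer $0$, and a point $x(0)$ with $1\le\|x(0)\|\le\sqrt2$, such that the following hold for all nonnegative step sizes.*

*(a) On $f_1$, we have $\|x(k)\|\ge\frac12\big(1-\frac4{\delta\sqrt n}\big)^k\|x(0)\|$ for $k\le(n-1)/2$.*

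*(b) On $f_2$, suppose that for some $c\in(0,1]$ every step satisfies*

$$f_2(x(j+1))\le f_2(x(j))-cm\|x(j+1)-x(j)\|^2.$$

*Then $\|x(k)\|\ge\frac12$ for $k\le c(n-1)/8$.*

**Remark 3.** Part (a) shows that the factor $\sqrt n$ in Theorem 2 is optimal for every fixed $\kappa\in(1,4]$. The hypothesis of (b) holds for the step of Yuan et al. (2016), for exact line search and for Armijo backtracking. These rules need $\Omega(n)$ iterations, so no sharper analysis of them could give Theorem 1.

### 4.2. Decaying schedules

Call a predetermined schedule $\alpha_0,\dots,\alpha_{N-1}>0$ *decaying* if it is nonincreasing from one of its largest terms onward. This includes constant, polynomial and geometric schedules, with or without a warm-up. The next theorem shows that $\beta$ has the right order in $\kappa$. It is proved in Appendix E.

**Theorem 4.** *There are absolute constants $C$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $n\ge CN^{1+54/\ln\kappa}$. For every decaying schedule of length $N$, there are $f\in\mathcal F_{m,L}$ and $x(0)$ such that*

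$$\|x(0)-x^\star\|=1\qquad\text{and}\qquad\|x(N)-x^\star\|\ge\frac1{8N^2}.$$

**Remark 4.** Let $N^\star$ be the least length of a decaying schedule that guarantees $\|x(N)-x^\star\|\le n^{-3}$ on $\mathcal F_{m,L}$ whenever $\|x(0)-x^\star\|\le1$. For $\kappa\ge\kappa_0$ and $n>8$, Theorem 4 and Theorem 1(b) with $\nu(\alpha_0)=L$ give

$$(n/C)^{1/(1+54/\ln\kappa)}\le N^\star\le O\big(\kappa\,n^{1/(1+\beta)}\ln(\kappa n)\big).$$

Thus $N^\star=n^{1-\Theta(1/\ln\kappa)}$ as $n\to\infty$.

## 5. Discussion

Giving up monotonicity of $f$ is known to improve the dependence of gradient descent on the condition number (Altschuler and Parrilo, 2023). For the Powerball method it improves the dependence on the dimension. For the one-bit method, the size of this gain is governed by the condition number.

Our results concern the iteration (1.1), without momentum or error feedback. They are worst-case statements with unoptimized constants, and they do not explain the empirical speedup over gradient descent reported by Yuan et al. (2016). We have not proved matching lower bounds for $0<\gamma<1$, and we do not know whether Theorem 4 extends to adaptive steps.

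## Appendix A. Proofs of Propositions 1 and 2

We keep the normalization $x^\star=0$, $f^\star=0$. Then $f^c\ge0$, $f^c(0)=0$, and

$$m^2\|x\|^2\le2mf(x)\le\|\nabla f(x)\|^2\le2Lf(x).\tag{A.1}$$

Write $\Psi_h(w)=\sum_i\psi_h(w_i)$. The function $W_h(x)$ is convex in $x$ and nonincreasing in $h$, and $0\le W_h\le f$.

*Proof of Proposition 1.* Since $\psi_h(t)\ge hr_h^\gamma|t|=r_h|t|/m$, we have $W_h(x)=0$ once $r_h\ge m\|x\|$. Hence $V(x)\le f(x)(m\|x\|)^{\beta(1-\gamma)}$. By (A.1), $2mV\le(2mf)^{p/2}$, which is the first inequality.

For the second, let $g=\nabla f(x)$ and $G=\sqrt{2Lf(x)}\ge\|g\|$. If $mh\le G^{1-\gamma}/(4\kappa\sqrt n)$, then $r_h\le G$ and

$$\Psi_h(g)\le h\sqrt n\,G^{1+\gamma}\le f(x)/2.$$

Taking $w=g$ in (2.1) gives $W_h(x)\ge f(x)/2$ for these $h$. Therefore

$$V(x)\ge\tfrac12f(x)\,G^{\beta(1-\gamma)}(4\kappa\sqrt n)^{-\beta}.$$

As $(4\kappa)^\beta\le e^{1/5}<3/2$, this yields $(2mf)^{p/2}\le3n^{\beta/2}U^p$. Raise both sides to the power $2/p\le1$. □

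Proposition 2 reduces to a scalar estimate. For $t,h,a>0$, define

$$\Delta_{h,a}(t)=\min_{w\in\mathbb R}\Big\{\frac{(w-t)^2}{2m}+\psi_h(w)\Big\}-\min_{w\in\mathbb R}\Big\{\frac{(w-t)^2}{2L}+\psi_h(w)+at^\gamma w\Big\}$$

and

$$\chi(s)=\begin{cases}-1+\frac92\kappa s,&0<s\le\frac1{2\kappa},\\[2pt] \frac54,&\frac1{2\kappa}<s\le1,\\[2pt] \frac1{2s},&s>1.\end{cases}$$

**Lemma 1.**

*(i) If $a\ge h$, then $\Delta_{h,a}(t)\le-at^{1+\gamma}+\frac92La^2t^{2\gamma}$.*

*(ii) $\Delta_{h,h}(t)\le ht^{1+\gamma}\chi(mht^{\gamma-1})$.*

*(iii) $\int_0^\infty\chi(s)\,d(s^\beta)\le-\frac12$.*

*Proof.* Put $s=mht^{\gamma-1}$, so that $s\le1$ exactly when $t\ge r_h$.

(i) Suppose $s\le1$. Taking $w=t$ bounds the first minimum by $ht^{1+\gamma}$. Also,

$$\psi_h(w)\ge h|w|^{1+\gamma}\ge ht^{1+\gamma}+(1+\gamma)ht^\gamma(w-t).$$

The second minimum is therefore at least $(h+a)t^{1+\gamma}-\frac L2((1+\gamma)h+a)^2t^{2\gamma}$. The claim follows from $(1+\gamma)h+a\le3a$.

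Suppose $s>1$, so that $t<mht^\gamma$. Taking $w=0$ bounds the first minimum by $t^2/(2m)\le\frac L2a^2t^{2\gamma}$. Dropping $\psi_h$ bounds the second from below by $at^{1+\gamma}-\frac L2a^2t^{2\gamma}$. The claim follows again.

(ii) For $s\le1/(2\kappa)$, this is (i) with $a=h$.

For $1/(2\kappa)<s\le1$, the first minimum is at most $ht^{1+\gamma}$. The second is at least $h\min_w(|w|^{1+\gamma}+t^\gamma w)\ge-\frac14ht^{1+\gamma}$, because $u-u^{1+\gamma}\le\frac14$ for $u\ge0$.

For $s>1$, we have $\psi_h(w)\ge ht^\gamma|w|$, so the second minimum is nonnegative. The first is at most $t^2/(2m)=ht^{1+\gamma}/(2s)$.

(iii) The integral equals

$$\frac54-\frac94\cdot\frac{(2\kappa)^{-\beta}}{1+\beta}+\frac\beta{2(1-\beta)}.$$

Now $(2\kappa)^{-\beta}/(1+\beta)\ge1-\beta(1+\ln2\kappa)$ and $\beta\le\frac1{10}$. So the integral is at most

$$-1+\beta\Big(\frac94(1+\ln2\kappa)+\frac59\Big)\le-1+\beta\Big(5+\frac52\ln\kappa\Big)=-\frac12.\qquad\square$$

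*Proof of Proposition 2.* Let $D(w)=f(x)+f^c(w)-\langle w,x\rangle$. This is the Bregman divergence of $f^c$ from $g$. Since $f^c$ is $1/L$-strongly convex and $1/m$-smooth,

$$\frac{\|w-g\|^2}{2L}\le D(w)\le\frac{\|w-g\|^2}{2m}.$$

By (2.1), for every $a\ge0$,

$$W_h(x-a\sigma(g))=f(x)-\min_w\{D(w)+\Psi_h(w)+a\langle w,\sigma(g)\rangle\}.$$

Use the upper bound on $D$ for $a=0$ and the lower bound for $a>0$. Both problems then separate over the coordinates, and coordinates with $g_i=0$ contribute zero. With $t_i=|g_i|$ and all sums taken over $t_i>0$, we obtain

$$W_h(x-a\sigma(g))-W_h(x)\le\sum_i\Delta_{h,a}(t_i).\tag{A.2}$$

Let $x^+=x-\alpha\sigma(g)$. If $h\ge\alpha$, then convexity of $W_h$, (A.2) and Lemma 1(ii) give

$$W_h(x^+)-W_h(x)\le\frac\alpha h\big[W_h(x-h\sigma(g))-W_h(x)\big]\le\alpha\sum_it_i^{1+\gamma}\chi(mht_i^{\gamma-1}).$$

If $h<\alpha$, then (A.2), Lemma 1(i) and $\chi\ge-1$ give the same final bound with the extra term $\frac92L\alpha^2\|\sigma(g)\|^2$.

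Integrate against $d((mh)^\beta)$, substituting $s=mht_i^{\gamma-1}$ in the $i$th term:

$$V(x^+)-V(x)\le\alpha\sum_it_i^{q}\int_0^\infty\chi(s)\,d(s^\beta)+\frac92L\alpha^2(m\alpha)^\beta\|\sigma(g)\|^2.$$

Lemma 1(iii) completes the proof. □

## Appendix B. Proof of Theorem 1

Write $U_k=U(x(k))$ and $Y_k=\|g_k\|_q$. Since $q\le2$, Proposition 1 and (A.1) give $U_k\le\|g_k\|\le Y_k$. Note that

$$p=q+1-\gamma\in(2,2.1],\qquad q-2\gamma=(1-\gamma)(1+\beta).$$

Hölder's inequality and Proposition 2 give, respectively,

$$\|\sigma(g_k)\|^2\le n^{(q-2\gamma)/q}Y_k^{2\gamma},\tag{B.1}$$

$$U_{k+1}^p\le U_k^p-\frac{m\alpha_k}2\Big(2Y_k^q-18\kappa(m\alpha_k)^{1+\beta}\|\sigma(g_k)\|^2\Big).\tag{B.2}$$

**Part (a).** For this step size, the bracket in (B.2) equals $Y_k^q$. By (B.1),

$$m\alpha_k\ge(18\kappa)^{-1/(1+\beta)}n^{-(1-\gamma)/q}Y_k^{1-\gamma}\ge2\lambda Y_k^{1-\gamma}.$$

Hence $U_{k+1}^p\le U_k^p-\lambda Y_k^p\le(1-\lambda)U_k^p$, and so $U_k^2\le e^{-0.9\lambda k}U_0^2$. Now apply Proposition 1.

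**A bound for any step.** Put $\nu_k=\nu(\alpha_k)$, so that $m\alpha_k/2=\lambda\nu_k^{1-\gamma}$. By (B.1),

$$18\kappa(m\alpha_k)^{1+\beta}\|\sigma(g_k)\|^2\le\nu_k^{q-2\gamma}Y_k^{2\gamma}\le\max\{\nu_k,Y_k\}^q.$$

Thus (B.2) always gives $U_{k+1}^p\le U_k^p+\lambda\nu_k^p$. It also gives

$$U_{k+1}^p\le U_k^p-\lambda\nu_k^{1-\gamma}U_k^q\qquad\text{if }U_k\ge\nu_k.\tag{B.3}$$

Treating the cases $U_k<\nu_k$ and $\nu_k\le U_k\le2\nu_k$ separately, we obtain

$$U_k\le2\nu_k\ \Longrightarrow\ U_{k+1}^p\le(2^p-\lambda)\nu_k^p\le\big(2\nu_k(1-\lambda/10)\big)^p.\tag{B.4}$$

The last step uses Bernoulli's inequality and $p2^p\le10$.

**Part (b).** Here $\nu_{k+1}=(1-\lambda/10)\nu_k$ and $U_0\le\nu_0$. By (B.4), $U_k\le2\nu_k$ for all $k$. Apply Proposition 1.

**Part (c).** While $U_k\ge\nu(\alpha)$, (B.3) and concavity of $t\mapsto t^{(1-\gamma)/p}$ give

$$U_{k+1}^{1-\gamma}\le U_k^{1-\gamma}-\frac{(1-\gamma)m\alpha}{2p}\le U_k^{1-\gamma}-\frac{(1-\gamma)m\alpha}5.$$

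Since $U_0\le\|g_0\|$, for $k$ as in the statement some $j\le k$ has $U_j\le\nu(\alpha)$. By (B.4), $U_k\le2\nu(\alpha)$. Apply Proposition 1. □

## Appendix C. Proof of Theorem 2

Let $x^\star=0$, $\phi(t)=|t|^{3-\gamma}/(3-\gamma)$ and $\Phi(x)=\sum_i\phi(x_i)$. For all real $t$ and $u$,

$$\phi'(t)\sigma(u)\ge\tfrac78t^2-2(u-t)^2.\tag{C.1}$$

The case $t=0$ is clear. By homogeneity and symmetry it remains to check $t=1$. There, $\sigma(u)$ lies between $u$ and $\operatorname{sign}(u)$, and both are at least $\frac78-2(u-1)^2$.

Write $x=x(k)$ and $y=2g_k/(L+m)$. The standard contraction estimate for a gradient step gives

$$\|y-x\|\le\tfrac{\kappa-1}{\kappa+1}\|x\|\le0.6\|x\|.$$

In particular, $0.4\|x\|\le\|y\|\le1.6\|x\|$. The next iterate is $x^+=x-a\sigma(y)$, where $a=0.01(\|y\|/\sqrt n)^{1-\gamma}$. Since $\phi''(t)\le2|t|^{1-\gamma}$, Taylor's formula yields

$$\Phi(x^+)\le\Phi(x)-a\sum_i\phi'(x_i)\sigma(y_i)+a^2\sum_i\sigma(y_i)^2|x_i|^{1-\gamma}+a^{3-\gamma}\sum_i|\sigma(y_i)|^{3-\gamma}.$$

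By (C.1), the first sum is at least $0.155\|x\|^2$. By Hölder's inequality, the other two sums are at most

$$n^{(1-\gamma)/2}\|y\|^{2\gamma}\|x\|^{1-\gamma}\qquad\text{and}\qquad n^{(1-\gamma)(2-\gamma)/2}\|y\|^{\gamma(3-\gamma)}.$$

Each of the last two terms is therefore at most $0.0256\,a\|x\|^2$. Consequently,

$$\Phi(x)-\Phi(x^+)\ge0.1\,a\|x\|^2\ge\frac{0.0004\,\|x\|^{3-\gamma}}{n^{(1-\gamma)/2}}\ge\frac{\Phi(x)}{1250\,n^{(1-\gamma)/2}}.\qquad\square$$

## Appendix D. Proof of Theorem 3

For $\gamma=0$, multiplying $f$ by a positive constant does not change the iterates. Here and in Appendix E it is therefore enough to control the condition number.

Write $x=(v,u)\in\mathbb R\times\mathbb R^{n-1}$. Let $v(0)=1$, and choose $u(0)$ with $\|u(0)\|\le1$ and entries linearly independent over $\mathbb Q$. Fix $k\le(n-1)/2$. If $u_i$ vanishes at some time up to $k$, then $u_i(0)$ lies in the rational span of $\alpha_0,\dots,\alpha_{k-1}$. This can happen for at most $k$ indices. So there is a set $S$ of at least $(n-1)/2$ indices for which $u_i$ is nonzero at all times up to $k$.

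**Part (a).** Let $f_1$ be a suitable multiple of $\frac12\|x\|^2-\delta v\|x\|$. The function $v\|x\|$ is $C^1$, and its Hessian has norm at most $3$ away from $0$. The condition number is thus at most $(1+3\delta)/(1-3\delta)=\kappa$. The partial derivative in $u_i$ has the sign of $u_i$. The partial derivative in $v$ is negative when $v<\delta\|x\|$.

Let $\bar u$ be the mean of $|u_i|$ over $S$, and let $E=v+\bar u$. Consider a step of size $\alpha$.

- If $v<\delta\|x\|$, then $v$ grows by $\alpha$ and $\bar u$ falls by at most $\alpha$. So $E$ does not decrease.
- If $v\ge\delta\|x\|$, then $\bar u\le\|x\|/\sqrt{|S|}\le2E/(\delta\sqrt n)$. The new values of $v$ and $\bar u$ are at least $v-\alpha$ and $\alpha-\bar u$. So the new value of $E$ is at least $E-2\bar u$.

Hence $E(k)\ge(1-4/(\delta\sqrt n))^k$. The claim follows from $E\le\sqrt2\|x\|$ and $\|x(0)\|\le\sqrt2$.

**Part (b).** Let $f_2=\frac m2\|x\|^2$. Summing the assumed decrease gives $cm|S|\sum_{j<k}\alpha_j^2\le f_2(x(0))\le m$. By the Cauchy–Schwarz inequality, $\sum_{j<k}\alpha_j\le\frac12$ when $k\le c(n-1)/8$. Then $v(k)\ge\frac12$. □

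## Appendix E. Proof of Theorem 4

We build a quadratic cascade in which the fast oscillation of a large block of coordinates steers a smaller block on a slower time scale. We then add a convex term that steers the first block. This term passes through a prescribed trajectory, as in smooth convex interpolation (Taylor et al., 2017). It uses a squared distance to a polytope, a device also used by Goujaud et al. (2023).

### E.1. Choosing a window

If $\sum_k\alpha_k\le\frac12$, take $f=\frac m2\|x\|^2$ and $x(0)=(1,0,\dots,0)$. Otherwise the largest step $\bar\alpha$ exceeds $1/(2N)$.

In the nonincreasing part of the schedule, let $\Sigma_i$ be the sum of the steps that are at most $9^{-i}\bar\alpha$. Take the first $i\ge0$ with $\Sigma_{i+1}\le\Sigma_i/3$. Then

$$3^{-i}\bar\alpha\le\Sigma_i\le N9^{-i}\bar\alpha,$$

so $3^i\le N$. The steps of this part that lie in $(9^{-i-1}\bar\alpha,9^{-i}\bar\alpha]$ are consecutive. Call them the *window*. Their sum $T$ is at least $\frac23\Sigma_i\ge1/(3N^2)$, and all later steps sum to at most $T/2$.

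It suffices to make one coordinate of $x-x^\star$ have modulus at least $7T/8$ at the end of the window. Its final modulus is then at least $3T/8\ge1/(8N^2)$.

Rescale space and steps so that the steps of the window lie in $[1/9,1]$. In E.2 and E.3 we label them $\alpha_0,\dots,\alpha_{K-1}$, where $K\le N$.

### E.2. The cascade

Let $Y\subset\mathbb R^4$ be the plane of arithmetic progressions. It contains the eight vectors

$$\pm\tfrac16(1,1,1,1),\quad\pm\tfrac16(-1,1,3,5),\quad\pm\tfrac16(-3,-1,1,3),\quad\pm\tfrac16(-5,-3,-1,1).$$

Let $\mathcal S$ be the set of their sign vectors. Every signed coordinate vector is the average of two members of $\mathcal S$. Therefore

$$\max_{c\in\mathcal S}\langle c,e\rangle\ge\|e\|_\infty\ge\tfrac12\|e\|\qquad\text{for all }e\in\mathbb R^4.\tag{E.1}$$

Let $B$ be a matrix that vanishes on $Y$ and maps $Y^\perp$ isometrically onto $Y$. Then $B^2=0$ and $\|B\|=1$. For each $c\in\mathcal S$ there is a vector $y(c)$ with $\|y(c)\|\le1$ such that $By(c)$ has sign vector $c$ and entries of modulus at least $1/6$.

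Fix an integer $R\ge10^8$, and define $d$ by $R^{d-1}\le K<R^d$. For $\xi_1,\dots,\xi_d\in\mathbb R^4$, put $z_j=\xi_j+\frac18B^T\xi_{j+1}$, where $\xi_{d+1}=0$. Consider the system

$$\xi_j(0)=0,\qquad\xi_j(k+1)=\xi_j(k)-\alpha_ks_j(k),\qquad s_j=\operatorname{sign}(z_j+50R\,Bz_{j-1})\ \text{ for }j\ge2.\tag{E.2}$$

**Lemma 2.** *The inputs $s_1(k)\in\mathcal S$ can be chosen so that $\|z_1\|,\|\xi_1\|\le R^3$ throughout and every entry of $\xi_d(K)$ is at most $-7T/8$.*

*Proof.* Put $\ell_j=\lceil K/R^{d-1}\rceil R^{j-1}$. Then $\ell_1\le R$ and $K\le\ell_d\le2K$. For each level $j$, divide the steps into consecutive *rounds* of $\ell_j$ steps, the last of which may be incomplete. The rounds of different levels are nested.

Each level has a *command* $c_j\in\mathcal S$ that is fixed during each of its rounds. Commands are chosen from level $d$ downward. Level $d$ has a single round, with $c_d=(1,1,1,1)$. For $j<d$, define the error

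$$e_j=z_j-1000\,\ell_j\,y(c_{j+1}).$$

At the start of each round of level $j$, choose $c_j$ by (E.1) so that $\langle c_j,e_j\rangle\ge\frac12\|e_j\|$. Finally, set $s_1=c_1$.

Call a round of level $j$ *good* if $s_j\ne c_j$ on at most $\ell_j/288$ of its steps. We show that all rounds are good.

*Effect of a good round.* Let $j<d$. One step changes $z_j$ by $-\alpha_k(s_j+\frac18B^Ts_{j+1})$, which has norm at most $3\alpha_k$. Consider a complete good round with initial error $e$. Its steps sum to some $\tau\in[\ell_j/9,\ell_j]$. It changes $z_j$ by $-\tau c_j+\zeta$, where

$$\|\zeta\|\le\frac\tau4+\frac{4\ell_j}{288}\le\frac{3\tau}8.$$

The error $e'$ at its end, measured before any change of $c_{j+1}$, therefore satisfies

$$\|e'\|^2\le\|e\|^2-\tfrac14\tau\|e\|+9\tau^2.$$

If $\|e\|\ge72\ell_j$, this gives $\|e'\|\le\|e\|-\tau/16$. Otherwise $\|e'\|\le\|e\|+3\tau\le75\ell_j$. In both cases,

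$$\|e'\|\le\max\{\|e\|-\ell_j/144,\ 75\ell_j\}.\tag{E.3}$$

Initially $\|e_j\|\le1000\ell_j$. A change of $c_{j+1}$ adds at most $2000\ell_j$ to the error, and can occur only once every $R$ rounds. By (E.3), $288000$ good rounds reduce the error from $2075\ell_j$ to $75\ell_j$. Consequently, in any round of level $j$ whose predecessors are all good:

1. $\|e_j\|\le2078\ell_j$, and hence $\|z_j\|\le4000\ell_j$.
2. $\|e_j\|\le78\ell_j$, unless the round is one of the first $288000$ inside the current round of level $j+1$.

For the top level, $\|z_d\|\le2K\le4000\ell_d$ holds unconditionally.

*Induction.* All rounds of level $1$ are good. Suppose that all rounds of level $j<d$ are good. Consider a round of level $j+1$ whose predecessors are good. Throughout this round, $\|z_{j+1}\|\le4000\ell_{j+1}$.

After its first $288000\,\ell_j$ steps, property 2 shows that $50R\,Bz_j$ has sign vector $c_{j+1}$ and entries of modulus at least

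$$50\Big(\frac{1000}6-78\Big)\ell_{j+1}>4000\,\ell_{j+1}.$$

So $s_{j+1}=c_{j+1}$ for the rest of the round. Since $288000\,\ell_j\le\ell_{j+1}/288$, the round is good. This completes the induction.

At level $d$, the steps with $s_d\ne c_d$ sum to at most $\ell_d/288\le K/144\le T/16$. Every entry of $\xi_d(K)$ is thus at most $-7T/8$. Finally, $B^2=0$ gives $\xi_1=z_1-\frac18B^Tz_2$, with $z_2=0$ if $d=1$. The bounds $\|z_j\|\le4000\ell_j$ then give $\|z_1\|,\|\xi_1\|\le R^3$. □

We now realize the levels $j\ge2$ by a quadratic. Put $\rho=400R$. Let level $j$ consist of $n_j=\rho^{d-j}$ vectors $\xi_{j,1},\dots,\xi_{j,n_j}\in\mathbb R^4$ with mean $\xi_j$, and define

$$Q=\frac12\sum_{j=1}^d\Big(n_j\|z_j\|^2+\sum_{i=1}^{n_j}\|\xi_{j,i}-\xi_j\|^2\Big).$$

When the vectors within each level agree, the gradient of $Q$ in $\xi_{j,i}$ is $z_j+50R\,Bz_{j-1}$, with $z_0=0$. This matches (E.2).

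The map $(\sqrt{n_j}\,\xi_j)_j\mapsto(\sqrt{n_j}\,z_j)_j$ has the form $I+J$, with $\|J\|\le\sqrt\rho/8$ and $J^2=0$. Its inverse is $I-J$. Hence the Hessian of $Q$ has spectrum in $[1/\rho,\rho]$, regardless of the number of levels.

### E.3. Steering the first level

Let $D=256^{r-1}$ be the least power of $256$ with $D\ge\max\{K,n_1\}$. Introduce $25600D$ further coordinates $u_i$, indexed by $100$ copies of the vector space $\mathbb F_{256}^r$.

For $1\le k<K$, choose distinct nonzero $a_k\in\mathbb F_{256}^r$. Let $I_k$ be the hyperplane $\{i:a_k\cdot i=1\}$ in copy number $k\bmod100$. For all other integers $k$, put $I_k=\emptyset$. Each nonempty $I_k$ has $D$ elements, and two different sets share at most $D/256$ elements.

We prescribe the following motion, starting from $u(0)=0$. For each $k$ with $i\in I_k$, the coordinate $u_i$ moves up during steps $\max\{0,k-10\},\dots,k-1$. From step $k$ on, it moves down until it is nonpositive. At all other steps it rests. Each move has the length of the current step.

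Resting values lie in $(-1,0]$, and each peak value $u_i(k)$ lies in $[1/9,10]$. A descent takes at most $90$ steps, so the excursions of one coordinate do not overlap.

Fix $1\le k<K$ and $0\le l<K$ with $l\ne k$. Let $k'$ be the integer with $k'\equiv k\pmod{100}$ and $k'-10<l\le k'+90$. For $i\in I_k$ we have $u_i(k)-u_i(l)\ge1/9$, unless $k'\ne k$ and $i\in I_{k'}$. In that exceptional case the difference is at least $-10$. Hence

$$\sum_{i\in I_k}(u_i(k)-u_i(l))\ge D\Big(\frac{255}{9\cdot256}-\frac{10}{256}\Big)\ge\frac D{20}.\tag{E.4}$$

Let $w$ collect $u$ and the coordinates of level $1$. It has at most $25604D$ entries. Let $w(k)$ be its prescribed trajectory, where level $1$ follows Lemma 2, and write $w(k+1)=w(k)-\alpha_ks(k)$. Let $b(k)$ be the gradient in $w$ of $Q+\frac12\|u\|^2$ along the prescribed trajectory. All entries of $w(k)$ and $b(k)$ have modulus at most $R^3$.

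Put $A=C_1R^6$ for a large absolute constant $C_1$. Define $\varphi_0=0$ and

$$\varphi_k=s(k)-b(k)+A\,\mathbf 1_{I_k},\qquad1\le k<K.$$

By (E.4), for $k\ge1$ and $l\ne k$,

$$\langle\varphi_k,w(k)-w(l)\rangle\ge\frac{AD}{20}-25604D\cdot4R^6\ge\frac{AD}{40},\qquad\|\varphi_k\|^2\le4A^2D.$$

Let $M=320A$ and $\pi_k=w(k)-\varphi_k/M$. Then

$$\langle\varphi_k,\pi_k-\pi_l\rangle\ge\frac{AD}{40}-\frac{8A^2D}M=0.$$

Thus $\pi_k$ is the projection of $w(k)$ onto $\Pi=\operatorname{conv}\{\pi_0,\dots,\pi_{K-1}\}$. Note that $\pi_0=0$. The convex, $M$-smooth function $\frac M2\operatorname{dist}(w,\Pi)^2$ therefore has gradient $\varphi_k$ at $w(k)$ and gradient zero at the origin.

Define

$$f_0=Q+\tfrac12\|u\|^2+\tfrac M2\operatorname{dist}(w,\Pi)^2.$$

This function is minimized at $0$ and has condition number at most $\rho(\rho+M)=O(R^7)$. At time $k\ge1$, its gradient in $w$ is $s(k)+A\mathbf 1_{I_k}$. Since $s(k)=1$ on $I_k$, this gradient has sign vector $s(k)$. So the one-bit method on $f_0$ reproduces every prescribed step of the window except the first, at which the gradient vanishes.

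### E.4. Starting at the right time

Return to the original numbering, and let the window begin at step $k_0$. Add coordinates $v_0,\dots,v_{k_0}$, together with any unused coordinates, and add half their squared norm to $f_0$. Start with all coordinates zero except $v_0$, which equals $1$ in the original units.

We prescribe that step $k<k_0$ moves $v_{k+1}$ away from zero, and that step $k_0$ makes the first move of $w$. All other moves follow the one-bit method on $f_0$. In particular, the coordinates of E.2 and E.3 stay at zero until time $k_0$.

At time $k\le k_0$, the last nonzero $v$-coordinate is $v_k$. At times $k_0<k<k_0+K$, we have $u\ne0$. Hence $x(0),\dots,x(k_0)$ are nonzero, distinct, and different from the later points at which the window evaluates the gradient.

Around each of $x(0),\dots,x(k_0)$, add to $f_0$ a smooth compactly supported function whose gradient at that point is opposite to the extra prescribed move. Choose its support to avoid the origin and all other $x(k)$ with $k<k_0+K$. The extra moves involve only coordinates in which $\nabla f_0$ vanishes. They are therefore realized however small these functions are. Scale them so that the condition number at most doubles, and call the result $f$.

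Then $f$ has minimizer $0$ and condition number $O(R^7)$, and the one-bit method follows the prescribed trajectory. By Lemma 2, one coordinate has modulus at least $7T/8$ at the end of the window.

Finally, take $R=\lfloor\kappa^{1/8}\rfloor$. For $\kappa\ge\kappa_0$, we have $R\ge10^8$ and $\ln R\ge\frac19\ln\kappa$, and the condition number is at most $\kappa$. Since $R^{d-1}\le N$ and $\ln400<6$,

$$n_1=(400R)^{d-1}\le N^{1+6/\ln R}\le N^{1+54/\ln\kappa}.$$

The construction uses $O(n_1+N)$ coordinates, which proves the theorem. □
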